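# Spurious Geometries of Factored Atomic Norm Minimization for Well-Conditioned and Random Third-Order Tensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The atomic norm of a third-order symmetric tensor can be computed by a nonconvex program over a chosen number of rank-one terms, called the width. We show that this program has a bad landscape on the instances usually considered easy. For every tensor of large rank $r$ whose factor matrix has full column rank and bounded condition number, there is a spurious valley at every width from $r+O(1)$ to $r^3/\mathrm{polylog}(r)$. Valleys disappear above width $\binom{r+2}{3}$, so the exponent 3 is sharp for each such tensor. For random factors in $\mathbb R^n$ with comparable weights and $r\le n^{5/4}/\mathrm{polylog}(n)$, the same holds with high probability, with $\min(r,n)$ in place of $r$ in the upper limits. Under deterministic incoherence conditions and a mild condition on the weights, spurious local minima exist at every width $r+221$ and above.**

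## I. Introduction

A third-order symmetric tensor is an array $T(i,j,l)$ that is unchanged when its indices are permuted. Such arrays describe third moments of latent variable models and two-layer networks with cubic activation. In both cases the parameters of interest are the factors of a decomposition
$$T^\star=\sum_{p=1}^r c_pu_p^{\otimes3}=\sum_{p=1}^r x_p^{\star\otimes3},\qquad c_p>0,\quad u_p\in\mathbb S^{n-1}. \tag{1}$$

### A. The Factored Atomic Norm Program

Li and Tang [1] propose to recover the factors by atomic norm minimization. To make this computable, they write $\mathbb T(X)=\sum_p x_p^{\otimes 3}$ and pass to
$$\operatorname*{minimize}_{X\in\mathbb R^{n\times\tilde r}}\ \operatorname{cost}(X):=\sum_{p=1}^{\tilde r}\|x_p\|^3\quad\text{subject to}\quad\mathbb T(X)=T^\star. \tag{2}$$
They show that if (1) attains the atomic norm, then any width $\tilde r\ge r$ gives the correct optimal value. They also report good numerical performance. Their convergence theorem, which concerns a related unconstrained program, is only local. We ask whether a global landscape theorem for (2) is possible, and at what width.

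A local minimum is *spurious* if it is not global. A *spurious valley* is a connected component of a set $\{X:\mathbb T(X)=T^\star,\ \operatorname{cost}(X)\le\alpha\}$ that contains no global minimizer. No continuous feasible descent can leave such a valley.

### B. Our Contributions

Our lower bounds hold for every tensor in a natural class, including all orthogonal tensors of large rank with comparable weights.

- Under incoherence conditions like those of [1], overestimating the rank by 221 or more always creates a spurious local minimum (Theorem 1).
- For every well-conditioned tensor of large rank, spurious valleys occur at all widths from $r+O(1)$ to $r^3/\mathrm{polylog}(r)$. The random overcomplete model of [1] behaves in the same way (Theorem 2).

Thus the width needed to rule out valleys on these instances is the Carathéodory bound, up to logarithmic factors. We make no claim about how often a random initialization is trapped.

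### C. Related Works

**Atomic Norm Minimization.** The convex program is exact for orthogonal tensors. Kivva and Potechin [2] proved exactness for random asymmetric tensors up to rank $n^{3/2}/\mathrm{polylog}(n)$. Haeffele and Vidal [3] showed, for regularized factorizations, that descent can reach a global minimizer once the width exceeds the ambient dimension. We know of no published matching lower bound for (2).

**Burer-Monteiro Factorization.** Factored nuclear norm problems for matrices have no spurious local minima when the objective is well-conditioned [4]. For semidefinite programs, Waldspurger and Waters [5] showed that the generic width bound is essentially tight, using specially chosen costs. For tensors, spurious minima and valleys have been studied for unregularized losses [6]–[10]. The bad points there have nonzero residual, whereas ours fit $T^\star$ exactly.

**Sources of the Construction.** Our basic identity is the spherical 3-design of a generalized quadrangle [11], [12]. Encoding arithmetic in a rigid configuration is in the spirit of Mnëv [13]. Representing a quartic by a cubic with extra variables follows Nesterov [14].

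**Notation.** We write $x^3=x^{\otimes3}$, and $x^2\delta$ for the symmetrization of $x\otimes x\otimes\delta$. The space $V^2\mathbb R^n$ is spanned by the $v^2\delta$ with $v\in V$. Tensors carry the Frobenius norm and quadratic forms the operator norm. Put $U=[u_p]$, $G=U^\top U$, $X^\star=[x_p^\star]$ and $\omega=\max c_p/\min c_p$. The symbol $\odot$ is the Hadamard product.

## II. The Geometry at Every Width

### A. Main Result I

Let $\mu=\max_{p\ne q}|G_{pq}|$ and $K=\|U\|^2$.

**Assumption I: Incoherence and bounded norm.** $\mu K^2\le c_0$, for a small absolute constant $c_0$.

**Assumption II: One-sided Gram isometry.** $G\odot G\succeq I/2$.

**Theorem 1.** *Under Assumptions I and II, if $r\ge53(1+\log_2\omega)$, then (2) has a spurious local minimum for every $\tilde r\ge r+221$.*

*Remark:* For large $n$ and $r\le n^{5/4}/\mathrm{polylog}(n)$, both assumptions follow from Assumptions I–III of [1]. The two-sided isometry assumed there cannot hold when $r\ge2n$, because $\mathbf 1^\top(G\odot G)\mathbf 1\ge r^2/n$.

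Our assumptions do hold with high probability for independent uniform factors in this range. The bounds $\mu\le\mathrm{polylog}(n)/\sqrt n$ and $K\le C(1+r/n)$ are standard [15]. For Assumption II, let $N$ be the off-diagonal part of $G\odot G-\mathbf 1\mathbf 1^\top/n$. The kernel $\langle u,v\rangle^2-1/n$ has $O(n^2)$ nonzero eigenvalues, each $O(n^{-2})$. Counting closed walks gives $\mathbb E\operatorname{tr}N^4=O(r^3/n^4+r^4/n^6)=o(1)$.

### B. Rigid Families

A finite family $S$ is *rigid* if $\sum_{x\in S}x^2\delta_x=0$ forces all $\delta_x=0$. It is *$P$-rigid* if $\|\delta\|\le P\|\sum x^2\delta_x\|$. A rigid decomposition is an isolated feasible point of (2). Taking the $\delta_x$ parallel shows that the matrices $xx^\top$ are linearly independent. Rigidity is preserved by injective linear maps.

Fix a subspace $V$ and a linear projection $x\mapsto x_V$ onto it, and put $\bar x=x-x_V$. We call $S$ *rigid modulo $V$* if the $\bar x$ form a rigid family. In that case $\delta$ can be recovered linearly from $\sum x^2\delta_x$ modulo $V^2\mathbb R^n$. The component with no slot in $V$ gives the $\bar\delta_x$, and the component with one slot in $V$ then gives the $(\delta_x)_V$. In particular, the union of $S$ with a rigid family inside $V$ is rigid.

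**Lemma 1.** *Let $S$ be rigid modulo $V$.*

*(a) If the columns of $Y$ lie in $V$, $\mathbb T([S+\Delta,Y'])=\mathbb T([S,Y])$ and $\|\Delta\|\le1/P$, then $\|\Delta\|\le P\sum_{y'\in Y'}\|y'\|\|\bar y'\|^2$.*

*(b) Let $q_0$ be a cubic form. Let $v\mapsto M_v$ be a linear map from $V$ to quadratic forms such that*
$$M_v(\bar x)=\|x\|\langle x,v\rangle-\tfrac13\partial_vq_0(x)\qquad(x\in S). \tag{3}$$
*Then there is a cubic form $q_2$ such that*
$$\varphi(x)=\|x\|^3-q_0(x)-3M_{x_V}(\bar x)-q_2(\bar x) \tag{4}$$
*has zero gradient on $S$.*

*Both $P$ and $\|q_2\|$ are polynomially bounded in $|S|$, the rigidity constant and the norms of the data.*

*Proof:* For (a), work modulo $V^2\mathbb R^n$. There $y^3=0$ and $y'^3=O(\|y'\|\|\bar y'\|^2)$, while the columns of $S$ contribute $3\sum x^2\Delta_x+O(\|\Delta\|^2)$. Recover $\Delta$ and absorb the quadratic term.

For (b), condition (3) makes the derivatives along $V$ vanish. Rigidity is dual to the statement that the gradients of $q_2$ at the points $\bar x$ can be prescribed freely. This handles the remaining directions. ■

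The sum of a cubic form over the columns of $X$ depends only on $\mathbb T(X)$. Hence $\operatorname{cost}(X)-\sum_p\varphi(x_p)$ is constant on the feasible set.

**Lemma 2.** *Unit vectors with $G\odot G\succeq I/4$ and $\mu K\le1/16$ are 5-rigid. There is also a linear map $\beta\mapsto M$ with $M(u_p)=\beta_p$ and $\|M\|\le K(\|\beta\|_\infty+4\mu\sqrt K\|\beta\|_2)$.*

*Proof:* For any family of vectors,
$$3\Big\|\sum_p u_p^2\delta_p\Big\|^2=\sum_{p,q}G_{pq}^2\langle\delta_p,\delta_q\rangle+2\sum_{p,q}G_{pq}\langle\delta_p,u_q\rangle\langle\delta_q,u_p\rangle. \tag{5}$$
The diagonal terms of the last sum are nonnegative. The right side is therefore at least $(1/4-2\mu K)\|\delta\|^2$.

Take $M=\sum\alpha_pu_pu_p^\top$ with $\alpha=(G\odot G)^{-1}\beta$. Then $\|\alpha\|_2\le4\|\beta\|_2$, $|\alpha_p|\le|\beta_p|+\mu\sqrt K\|\alpha\|_2$, and $\|M\|\le K\|\alpha\|_\infty$. ■

### C. A Rigid Decomposition

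For every prime power $m$ there is a generalized quadrangle of order $(m,m^2)$ [11]. It has $(m+1)(m^3+1)$ points. Each line has $m+1$ points, and each point is on $m^2+1$ lines. A point off a line is collinear with exactly one point of that line. The collinearity graph is strongly regular, with eigenvalues $m(m^2+1)$, $m-1$ and $-(m^2+1)$. The last has multiplicity $d=m(m^2-m+1)$.

Project the coordinate vectors onto this last eigenspace and normalize them. We obtain a set $Z\subset\mathbb S^{d-1}$ with
$$\sum_{z\in Z} zz^\top=\lambda I,\qquad\lambda=|Z|/d=(m+1)^2/m.$$
Collinear points have inner product $-1/m$, so each line sums to zero. It follows that non-collinear points have inner product $1/m^2$. Each row of the entrywise cube of the Gram matrix sums to $1-m(m^2+1)/m^3+m^4/m^6=0$. Thus, as is known [12],
$$\sum_{z\in Z}z^3=0. \tag{6}$$

**Lemma 3.** *Let the $\delta_z$ lie in a Euclidean space containing $\mathbb R^d$, and suppose $\sum z\otimes\delta_z=0$.*

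*(a) $3\|\sum z^2\delta_z\|^2\ge(1-2\lambda/m^2)\|\delta\|^2$. The coefficient is positive for $m\ge4$.*

*(b) Let $m=64$, let $F$ be spanned by at most three lines through a point $t$, and let $\hat z$ be the projection of $z$ onto $F^\perp$. If $\delta$ vanishes on those lines, then $\|\sum\hat z^2\delta_z\|\ge\|\delta\|/20$.*

*Proof:* Let $A$ be the adjacency matrix and $J$ the all-ones matrix. The Gram matrix is $(1-m^{-2})I-(m^{-1}+m^{-2})A+m^{-2}J$. Its Hadamard square is $(1-m^{-4})I+(m^{-2}-m^{-4})A+m^{-4}J$. This vanishes on the last eigenspace and is at least 1 on the others. So the first sum in (5) is at least $\|\delta\|^2$.

In the second sum of (5), the $J$ term vanishes by hypothesis. After projection onto $z^\perp$, the lines through $z$ become mutually orthogonal simplices, each with frame bound $1+1/m$. Therefore
$$\sum_{z'\sim z}\langle\delta_z,z'\rangle^2\le(m-1)\langle\delta_z,z\rangle^2+(1+1/m)\|\delta_z\|^2 .$$
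Apply Cauchy–Schwarz to the $A$ term. The resulting multiples of $\langle\delta_z,z\rangle^2$ cancel the $I$ term exactly, leaving at least $-\lambda\|\delta\|^2/m^2$. This proves (a).

For (b), let $z$ be off the chosen lines and put $z_F=z-\hat z$. If $z\sim t$, then $z_F=-t/m$. Otherwise $z$ is collinear with one point of each line, which gives $\|z_F\|^2\le m^{-4}+3m^{-2}$. In both cases $\|z_F\|\le2/m$.

Write $z\otimes z-\hat z\otimes\hat z=z_F\otimes z+\hat z\otimes z_F$. Schur's inequality $\|B\odot B'\|\le\|B\|\max_iB'_{ii}$, for positive semidefinite matrices, gives
$$\Big\|\sum(z^2-\hat z^2)\delta_z\Big\|\le(4\sqrt\lambda/m)\|\delta\|\le0.51\|\delta\|.$$
Part (a) gives $\|\sum z^2\delta_z\|\ge0.56\|\delta\|$. ■

**Corollary 1.** *Let $m\ge4$ be a prime power, and let $x_1^\star,\dots,x_d^\star$ be linearly independent, with least singular value $s$. Then $\sum_{p\le d}x_p^{\star3}$ has a rigid decomposition with $|Z|-d$ terms and cost at least $(|Z|-d)s^3$.*

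We call this decomposition a *block*. It adds $|Z|-2d=(m^2+1)(m^2-m+1)$ columns, its *excess*. For $m=4$ it replaces 52 factors by 273 columns.

*Proof:* Choose a basis $B\subset Z$ and map it linearly to the vectors $-x_p^\star$. By (6), the images of $Z\setminus B$ form a decomposition.

Suppose $\sum z^2\delta_z=0$ with $\delta=0$ on $B$. Subtract from $\delta$ its least-squares linear fit $z\mapsto Lz$, which contributes nothing by (6). Lemma 3(a) gives $\delta_z=Lz$. Since $L$ vanishes on $B$, we get $\delta=0$.

Finally, $\sum_z\|B^{-1}z\|^2=\lambda\operatorname{tr}(B^\top B)^{-1}\ge\lambda d=|Z|$. So $\|B^{-1}z\|^2$ has mean at least 1 over $Z\setminus B$, and Jensen's inequality gives the cost bound. ■

### D. Proof of Theorem 1

Some 53 factors have weights within a factor of 2 of each other. Number them $1,\dots,53$, let $E$ be their span, and let $V=\mathbb Ru_1$, with orthogonal projection.

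Replace factors $2,\dots,53$ by a block with $m=4$. Split $x_1^\star$ into $\tilde r-r-220$ positive multiples of itself with the same total cube, and call them $Y$. Let $S$ be the other columns. Since $273(1-C\mu)>2\cdot52$, the feasible point $[S,Y]$ costs more than $X^\star$.

Each $u_p$ with $p>53$ has a component of norm at most $C\mu$ in $E$. Project these vectors onto $E^\perp$ and normalize them. This at most doubles $\mu$ and $K$. By Schur's inequality, the projection changes the matrix $[u_p\otimes u_p]$ by at most $C\mu\sqrt K$. Hence Lemma 2 applies to the projected vectors, and $S$ is rigid modulo $V$.

Take $q_0(x)=\langle u_1,x\rangle^3$. Then (3) asks for $M_{u_1}(\bar x)=\|x\|\langle x,u_1\rangle-\langle x,u_1\rangle^2$. On the block these values are $O(\mu)\|x\|^2$, so a form of norm $C\mu$ on $E\cap V^\perp$ matches them. The values still to be matched at the $u_p$, $p>53$, have $\ell_\infty$ norm at most $C\mu$ and $\ell_2$ norm at most $C\sqrt K$. Lemma 2 matches them by a form on $E^\perp$ of norm $C\mu K^2$. Thus $\|M_{u_1}\|\le1/4$.

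The function (4) vanishes on the ray through $u_1$, and $\varphi(y')\ge c'\|\bar y'\|^2$ near each column of $Y$. For a nearby feasible point $[S+\Delta,Y']$, the cost therefore increases by at least $c'\sum\|\bar y'\|^2-C'\|\Delta\|^2$. By Lemma 1(a), $\|\Delta\|=O(\sum\|\bar y'\|^2)$, so this increase is nonnegative. ■

## III. The Geometry below the Carathéodory Width

### A. Main Result II

The minima of Theorem 1 may lie on plateaus from which a level path leads away. The following version of the argument in [3] shows that this is always so at large width. Put $n_*=\min(r,n)$.

**Proposition 1.** *If $\tilde r>\binom{n_*+2}{3}$, then (2) has no spurious valley.*

*Proof:* Shrink to zero the components of the columns orthogonal to the span of the factors. This preserves feasibility and does not increase the cost.

Now fix the directions of the current columns and those of an optimal decomposition. Choosing the weights is a linear program with at most $\binom{n_*+2}{3}$ independent equations. Descend to a basic solution, then follow the simplex method. Each edge uses at most $\binom{n_*+2}{3}+1$ directions, and a zero column can be reassigned to any direction. ■

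**Theorem 2.** *Assume one of the following.*

*(a) $X^\star$ has full column rank and condition number at most $\kappa$.*

*(b) The $u_p$ are independent and uniform on the sphere, the weights are fixed with $\omega\le\kappa$, and $r\le n^{5/4}/\mathrm{polylog}(n)$.*

*Let $n_*$ be large in terms of $\kappa$. Then (2) has a spurious valley for every width in the range*
$$r+C_\kappa\le\tilde r\le n_*^3/\mathrm{polylog}(n_*).$$
*In case (b) this holds with probability tending to one as $n_*\to\infty$.*

**Corollary 2.** *In the same setting, at each of these widths, $\frac12\|\mathbb T(X)-T^\star\|^2+\gamma\operatorname{cost}(X)$ has a spurious local minimum for all sufficiently small $\gamma>0$.*

The proof writes $T^\star=\mathbb T(S)+D$ with $S$ rigid, so that $S$ holds $D$ in place. We choose $D$ to have a short description and a locally trapped decomposition with nearly $n_*^3$ terms.

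### B. Rigid Decompositions from Linear Circuits

Fix $m=64$. A *contracting program* is a list of vector variables. Some are inputs. Every other variable equals $(a+b)/m$ or $(a-b)/m$, where $a$ and $b$ are earlier variables or zero. Each variable is used at most twice as an operand. Some variables are marked as outputs.

**Lemma 4.** *Consider a contracting program with $L$ variables. There are $k_0=O(L)$ and a family $S$ of $O(L)$ vectors in $\mathbb R^{k_0}$ such that*
$$\sum_{i\le k_0}e_i^3=\sum_{x\in S}x^3+\sum_{\text{outputs }v}v^3. \tag{7}$$
*The inputs are copies of one fixed nonzero vector, placed on disjoint sets of $d$ coordinates. Let $V$ be their span, with orthogonal projection. Then:*

*(i) every $x\in S$ has $\ell_1$ norm $O(1)$;*

*(ii) $S$ is $\mathrm{poly}(L)$-rigid modulo $V$;*

*(iii) there is a linear map $\beta\mapsto M$ with $M(\bar x)=\beta_x$ on $S$ and $\|M\|\le C\|\beta\|_\infty$.*

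*Proof:*

*1) Equations:* Rewrite each instruction $v=(a\pm b)/m$ as three equations of the form $v_0=v_1+\dots+v_m$, using private variables $o$ and $s$:

- $o=o+\dots+o$, which forces $o=0$;
- $s=a+b+o+\dots+o$ for a sum, or $a=s+b+o+\dots+o$ for a difference;
- $s=v+\dots+v$.

Each variable occurs $O(1)$ times. Since $2/m<1$, errors in the equations and inputs cause a total error in the variables of at most $C$ times their sum.

*2) Gluing:* Fix $t\in Z$. A *port* is a line through $t$ with $t$ removed, so its $m$ points sum to $-t$.

Attach to each variable $v$ a path of copies of $Z$, of alternating types I and II. Use one pair of copies for each occurrence of $v$, and at least one pair. If $v$ is an output, add a final copy of type I. Each copy $g$ will receive a linear map $L_g:\mathbb R^d\to\mathbb R^{k_0}$, with $L_gt=v$ for type I and $L_gt=-v$ for type II.

Link consecutive copies through one port of each, requiring corresponding points to have opposite images. For each equation, use one more port in the type II copy of its left occurrence and in the type I copies of its $m$ right occurrences. Write the images of these ports as $w_{ij}$, for $0\le i\le m$ and $1\le j\le m$, and require $\sum_iw_{ij}=0$. For each $j$, add a copy of type III with one line mapped to $-w_{0j},\dots,-w_{mj}$.

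The glued points come in pairs with opposite images. We call these pairs *wires*.

Let $F_g$ be the span of the at most three lines used in $g$. The points outside $F_g$ span $\mathbb R^d$, because $3(1+1/m)<\lambda$. Choose *anchors* among them:

- in the first copy of an input, a fixed basis of $\mathbb R^d$;
- in any other type I copy, a basis modulo $t$;
- in types II and III, a basis modulo $F_g$.

Map the anchors to the negatives of new coordinate vectors. This determines the inputs, hence all variables, hence the maps of type I. The gluing rules then determine the other maps. They are consistent because each port of a type II copy is assigned images summing to $v$.

Let $S$ consist of the images of the non-anchor points outside the spaces $F_g$. Add up the images of (6). The wires cancel, and the images of $t$ leave exactly the outputs. This gives (7). All variables have bounded $\ell_1$ norm by contraction, and (i) follows.

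*3) Recovery:* The quotient $\mathbb R^{k_0}/V$ is the direct sum of the *private spaces* $L_gF_g^\perp$ and one space for each link or equation, spanned by its wires. Declare these summands orthogonal. Give each private space the inner product of $F_g^\perp$. Make the wires of a link a regular simplex, and those of an equation a tensor product of two regular simplices.

This inner product is uniformly equivalent to the original one. Indeed, the change of basis and its inverse have $O(1)$ bounded entries in each row and column. The wires now have $\mu\le1/63$, $K\le2$ and $G\odot G\succeq I/2$, so they are rigid by Lemma 2.

We recover $a$ from $R=\sum_Sa_x\bar x\bar x^\top$. Set $a=0$ at the anchors. On the points of $g$ outside $F_g$, write $a_z=A_g(z)+a'_z$, where $A_g$ is the least-squares linear fit. By (6),
$$R=\sum_g\sum_{z\notin F_g}a'_z\,\overline{L_gz}\;\overline{L_gz}^{\top}-\sum_{\text{wires }w}\varepsilon_w\bar w\bar w^\top,\qquad\varepsilon_w=A_g(z)+A_{g'}(z'), \tag{8}$$
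where $w$ joins the point $z$ of $g$ to the point $z'$ of $g'$. The recovery has three steps.

First, compress $R$ to the private space of $g$. By Lemma 3(b), this determines $a'$ on $g$ with bounded norm. The nuclear norms of these compressions sum to at most $\|R\|_{\rm nuc}$. Hence $\|a'\|_1\le C\|R\|_{\rm nuc}$.

Second, subtract the $a'$ terms and compress to the wire spaces. This determines $\varepsilon$, with $\|\varepsilon\|_1\le C\|R\|_{\rm nuc}$.

Third, the $A_g$ obey the same gluing rules as the $L_g$, up to the errors $\varepsilon_w$, and they equal $-a'$ at the anchors. Summing over ports shows that the numbers $\pm A_g(t)$ solve the program with zero inputs, up to total error $C\|R\|_{\rm nuc}$. By part 1), $\sum_g|A_g(t)|\le C\|R\|_{\rm nuc}$. The anchors and gluing rules then determine every $A_g$ from boundedly many nearby values.

Using pseudoinverses in the first two steps, we obtain a linear map defined on all symmetric $R$. It recovers $a$ and is bounded from the nuclear norm to $\ell_1$. Its adjoint proves (iii).

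For (ii), apply the same steps to $\sum\bar x^2\delta_x$, with vector-valued $A_g$. Only the first step changes. The component with three slots in the private space of $g$ determines the part of $\delta'$ in that space, by Lemma 3(b). The component with two such slots then determines the rest. Each step has norm $\mathrm{poly}(L)$. ■

### C. A Cubic with Many Wells

Let $h$ be a power of two and $b=3\log_2h$. Split $[b]$ into three equal groups. Let $\mathcal A$ consist of the subsets of $[b]$ that have at most two elements or lie within one group. Call $A$ *core* if $|A|\le1$.

For $u\in\{\pm1\}^b$, put $a_u=(\prod_{i\in A}u_i)_{A\in\mathcal A}$. Every Walsh character is a product of three coordinates, one from each group. Consequently
$$\|\theta\|_2\le\Big\|\sum_u\theta_ua_u^3\Big\|\quad\text{for all }\theta. \tag{9}$$

**Lemma 5.** *There is a cubic form $p$ on $\mathbb R^{\mathcal A}$, with coefficients at most $\mathrm{poly}(h)$ and at most two non-core variables in each monomial, such that $p(a_u)=0$ and*
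$$p(\zeta)+\tfrac12\Big(\sum_{i\le b}(\zeta_i^2-1)\Big)^2\ge\frac{\|\zeta-a_u\|^2}{\mathrm{poly}(h)}$$
*whenever $\zeta_\emptyset=1$ and $\|\zeta-a_u\|\le1/b$.*

*Proof:* Put $s_A=\zeta_A^2-1$. For $|A|\ge2$, write $A=A'\cup\{i\}$ with $i=\max A$, and put $\varepsilon_A=\zeta_A-\zeta_{A'}\zeta_i$. The polynomial
$$p_A=\varepsilon_A^2-s_{A'}s_i=\zeta_A^2-2\zeta_A\zeta_{A'}\zeta_i+\zeta_{A'}^2+\zeta_i^2-1$$
is cubic. Let $p=\sum_{|A|=2}p_A+\theta\sum_{|A|\ge3}p_A$, homogenized by $\zeta_\emptyset$. The left side of the claimed inequality equals
$$\sum_{|A|=2}\varepsilon_A^2+\tfrac12\sum_is_i^2+\theta\sum_{|A|\ge3}(\varepsilon_A^2-s_{A'}s_i).$$

Let $\Xi^2=\sum\varepsilon_A^2+\sum s_i^2$. Induction on $|A|$ gives $\|\zeta-a_u\|\le\mathrm{poly}(h)\,\Xi$, because each step multiplies earlier errors by at most $1+1/b$. Hence, for some $P_1=\mathrm{poly}(h)$,
$$\sum_{|A|\ge3}|s_{A'}s_i|\le P_1\Xi\Big(\sum s_i^2\Big)^{1/2}\le\tfrac12\Xi^2+\tfrac12P_1^2\sum s_i^2.$$
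With $\theta=1/(2+P_1^2)$, the left side is at least $\theta\,\Xi^2/2$. ■

### D. Proof of Theorem 2

In case (a) put $k=r$. In case (b) put $k=\lfloor n_*/4\rfloor$. The first $k$ factors then have bounded condition number, with high probability in case (b) [15]. Enlarge $\kappa$ to bound it, and rescale so that their least singular value is 1. Denote them by $e_1,\dots,e_k$ and their span by $E$.

We apply Lemma 4 in this basis, and let all its projections vanish on $E^\perp$. Norms and inner products remain those of $\mathbb R^n$. Constants may depend on $\kappa$. In case (b), Lemma 2 applies with high probability to the normalized projections of the other factors onto $E^\perp$, by the remark after Theorem 1.

*1) Small widths:* Choose finitely many prime powers $m$ with $|Z|-d\ge2\kappa^3d$ whose excesses have greatest common divisor 1. This is possible because the excess is $1$ modulo the prime dividing $m$.

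Each such block uses fewer factors than its excess, and raises the cost by at least half its excess. Disjoint blocks therefore give a rigid, suboptimal decomposition whenever $C_\kappa\le\tilde r-r\le k/2$. This isolated point is a spurious valley.

For larger widths, put $N=\tilde r-r-\lfloor k/2\rfloor$. We choose $h\ge k/\mathrm{polylog}(k)$ below, and treat every $1\le N\le h^3$. Let $\mathcal U$ be the first $N$ sign vectors in lexicographic order.

We use two parameters, $\eta=k^{-C_1}$ and a power of two $\rho\asymp k^{-C_2}$, with $C_2\gg C_1\gg1$. The letter $P$ denotes bounds $k^{O(1)}$ whose exponents do not depend on $C_1$ or $C_2$.

*2) The atoms:* Let $H\asymp\log^4k$ be a power of four. Reserve $H$ inputs for each $A\in\mathcal A$, and let $f_A$ be $H^{-1/2}$ times a signed sum of them. The squared inner products of any $e_i$ with all the inputs sum to $O(1)$. By Hoeffding's inequality, the signs can be chosen so that
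$$|\langle e_i,f_A\rangle|\le C\sqrt{\log k/H}\quad\text{for all }i,A. \tag{10}$$

Let $W$ be the span of the $f_A$. Let $\Pi$ be the projection onto $W$ that is orthogonal in the coordinates $e_i$, and put $x^\circ=x-\Pi x$. Then $\|\Pi e_i\|\le C/\sqrt H$.

Orthonormalize the core vectors $f_A$. Project the other $f_A$ onto the orthogonal complement of the core span. Round all coefficients to $O(\log k)$ binary digits. We obtain a basis $(g_A)$ of $W$ with bounded condition number. Up to errors $\rho^2$, its core vectors are orthonormal and orthogonal to the others. Each $g_A$ involves only $f_A$ and the $b+1$ core vectors.

Define coordinates $\zeta(x)$ by
$$\Pi x=\sum_{A\text{ core}}\zeta_Ag_A+\rho\sum_{A\text{ non-core}}\zeta_Ag_A.$$
Let $y_u\in W$ be the vector with coordinates $a_u$.

*3) A short program for $\sum_{u\in\mathcal U}y_u^3$:* After multiplication by a common power of two, all these vectors are integer combinations of the inputs. The $g_A$ can be computed with $h\,\mathrm{polylog}(k)$ additions and subtractions.

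Write $y_u$ as a sum of $O(b^2)$ terms. Three terms collect the sets $A$ lying within each group, with $\emptyset$ assigned to the first. Their values are computed by fast Walsh transforms. Each other term corresponds to a pair meeting two groups. It is a vector depending on one group, times a sign depending on another.

The set $\mathcal U$ is a disjoint union of at most three product sets. On each of them, the sum of a product of three terms factors over the three groups. At most one group carries more than one of the three vectors. So this sum consists of at most $h$ products $\xi_1\xi_2\xi_3$, each computed from signed sums and integer multiples. Finally,
$$24\,\xi_1\xi_2\xi_3=\sum_{\epsilon,\epsilon'=\pm1}\big(\epsilon\epsilon'(\xi_1+\epsilon\xi_2+\epsilon'\xi_3)\big)^3 .$$
The resulting circuit has size $h\,\mathrm{polylog}(k)$ and depth $\mathrm{polylog}(k)$.

Insert copy gates to make the circuit layered, with fan-out at most two and all outputs in the last layer. Then divide every gate by 64. This gives a contracting program of size $h\,\mathrm{polylog}(k)$, whose outputs are all rescaled by the same factor. Their cubes sum to $\sum_{\mathcal U}(\sigma y_u)^3$ for some $\sigma>0$. By adding $O(\log k)$ layers, we may assume $\sigma\le1$.

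Choose $h\ge k/\mathrm{polylog}(k)$ so that Lemma 4 uses at most $k/\log k$ factors, for every $N$. Add blocks from step 1) on unused factors to bring the width to exactly $\tilde r$. Their total excess is $k/2+o(k)$.

Let $S$ contain the columns from Lemma 4, these blocks, and all untouched factors. Then
$$X=[S,\ (\sigma y_u)_{u\in\mathcal U}]$$
is feasible, and $\operatorname{cost}(X)\ge\sum c_p+k/4-o(k)$. The added blocks occupy disjoint coordinates and have finitely many types. So (i)–(iii) of Lemma 4 hold for all the columns of $S$ in $E$, and the whole of $S$ is $P$-rigid modulo $V$.

*4) The certificate:* Put $R=\sqrt{b+1}$, $\ell=R\zeta_\emptyset$ and
$$q_0(x)=\tfrac32\ell\big(\|x\|^2-\|x^\circ\|^2\big)-\tfrac12\ell^3-\rho^3p(\zeta).$$
The last term has norm at most $P\rho$, since its monomials contain at most two non-core variables. Each other term contains a factor depending linearly on $\Pi x$. Hence, for $v=y_u$,
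$$|\partial_vq_0(x)|\le CR^3\|x\|\|\Pi x\|+P\rho\|x\|^2.$$
By (10), $|\langle e_i,y_u\rangle|\le CR^2\sqrt{\log k/H}+P\rho$.

By Lemma 4(i), the right side of (3) at $v=y_u$ is therefore $O(\log^{3/2}k/\sqrt H)=o(1)$ for all columns of $S$ in $E$. Lemma 4(iii) gives a linear map $v\mapsto M_v$ satisfying (3) on these columns, with
$$\|M_v\|\le P\|v\|,\qquad\|M_{y_u}\|=o(1). \tag{11}$$

In case (b), we must also satisfy (3) at the factors $p>k$. Let $u_p^\perp$ be the projection of $u_p$ onto $E^\perp$. Put $A_v(x)=\frac13\partial_vq_0(x)+M_v(\bar x)$, which is a quadratic form on $E$. We need to add to $M_v$ a form on $E^\perp$ taking the value $\langle u_p,v\rangle-A_v(u_p)$ at $u_p^\perp$.

First add $\tau_v\|\cdot\|^2$ on $E^\perp$, where $\tau_v=-\operatorname{tr}A_v/(n-k)$. For $v=y_u$, the form $A_v$ is the sum of a form of norm $o(1)$ and a form of norm $O(R^3)$ and rank at most $2\dim W\le2k/H$. So $\tau_v=o(1)$.

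The remainder $\langle u_p,v\rangle-A_v(u_p)-\tau_v\|u_p^\perp\|^2$ is a centered function of $u_p$ with polylogarithmic Lipschitz constant. The construction so far is independent of $u_p$. By concentration on the sphere, the remainder is at most $\mathrm{polylog}(n)/\sqrt n$ with high probability, simultaneously for all $p$, $u$ and $N$. Lemma 2 matches it by a form of norm $\mathrm{polylog}(n)K^2/\sqrt n=o(1)$. Both additions are linear in $v$, and (11) still holds.

Lemma 1(b) now gives $q_2$ with $\|q_2\|\le P$, and
$$\varphi=(\|x\|-\ell)^2\big(\|x\|+\tfrac12\ell\big)+\tfrac32\ell\|x^\circ\|^2+\rho^3p(\zeta)-3M_{x_V}(\bar x)-q_2(\bar x). \tag{12}$$

Suppose $\zeta_\emptyset(x)=1$, $\|\zeta-a_u\|\le\eta$ and $\|x^\circ\|\le\eta$. By the choice of the $g_A$,
$$\|x\|^2-\ell^2=\sum_i(\zeta_i^2-1)+O\big(P(\rho^2+\|x^\circ\|)\big).$$
The first term of (12) is at least $\rho^3(\|x\|^2-\ell^2)^2$. It thus supplies the square needed in Lemma 5, up to an error $P\rho^3(\rho^4+\|x^\circ\|^2)$. Since $W\subset V$, we have $\|\bar x\|\le C\|x^\circ\|$. By (11), the last two terms of (12) are $o(1)\|x^\circ\|^2$. We conclude that
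$$\varphi(x)\ge\frac{\rho^3}{P}\|\zeta-a_u\|^2+\|x^\circ\|^2-P\rho^7,\qquad\varphi(y_u)\le P\rho^4. \tag{13}$$

*5) The barrier:* Let $\mathcal N$ be the set of points $X'=[S+\Delta,(\sigma t_ux_u)]$, with $\zeta_\emptyset(x_u)=1$, for which
$$\|\Delta\|,\quad|t_u-1|,\quad\|\zeta(x_u)-a_u\|,\quad\|x_u^\circ\|$$
are all at most $\eta$. This is a compact neighborhood of $X$, and the cost exceeds $\sum c_p$ throughout it.

Let $X'\in\mathcal N$ be feasible with $\operatorname{cost}(X')\le\operatorname{cost}(X)$. Put $\Theta=\sum\|x_u^\circ\|^2$, so that $\Theta\le P\eta^2$. Lemma 1(a) gives $\|\Delta\|\le P\sigma^3\Theta$. Since $\nabla\varphi=0$ on $S$, the columns of $S$ lower $\sum\varphi$ by at most $P\|\Delta\|^2\le\sigma^3\Theta/10$.

Comparing the two costs by means of (13), and using that $\varphi$ is homogeneous of degree three, we obtain
$$\Theta\le P\rho^4,\qquad\|\zeta(x_u)-a_u\|^2\le P\rho,\qquad\|\Delta\|\le P\sigma^3\rho^4.$$

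Apply the linear map $\zeta$, of norm $O(1/\rho)$, to all three slots of $\mathbb T(X')=\mathbb T(X)$, and divide by $\sigma^3$. The columns of $S$ contribute at most $P\rho$. Therefore
$$\Big\|\sum_u(t_u^3-1)a_u^3\Big\|\le P\sqrt\rho,$$
and (9) gives $|t_u-1|\le P\sqrt\rho$.

For large $C_2$, all four quantities defining $\mathcal N$ are below $\eta/2$. Thus the feasible sublevel set at height $\operatorname{cost}(X)$ does not meet the boundary of $\mathcal N$. The component containing $X$ stays inside $\mathcal N$, so it is a spurious valley. ■

*Proof of Corollary 2:* At every width we found a feasible $X$ and a compact neighborhood $\mathcal N$ with two properties. The cost exceeds $\sum c_p$ on $\mathcal N$, and every feasible boundary point costs more than $X$.

Suppose that, along a sequence $\gamma\to0$, some boundary point has penalized value at most $\gamma\operatorname{cost}(X)$. A limit of these points is then feasible and costs no more than $X$, which is impossible. So for small $\gamma$, the minimum over $\mathcal N$ is attained in the interior. Its value exceeds $\gamma\sum c_p$, which is the value at $[X^\star,0]$. ■
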